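# Undecidability of Convex Incremental Dissipativity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental stability and performance of nonlinear systems are commonly certified by a matrix inequality that is convex in a state-dependent matrix $M(x)$. We show that this test is undecidable even among systems known to have the property being tested. We construct one input-affine system with quadratic dynamics and a scalar bias $\beta\in[-1,1]$, on compact convex state and input sets. For every $\beta$, it is incrementally exponentially stable with incremental $\mathcal L_2$-gain at most one. Yet no algorithm can tell, given a rational $\beta$, whether the inequality is strictly feasible with gain one or infeasible for every gain. This follows from an exact characterization: for polynomial families of this kind, the best certified contraction rates, as functions of $\beta$, are precisely the bounded lower semicomputable functions. The same holds for storage functions of any fixed polynomial degree in the variation. In contrast, the true incremental gain is computable for every incrementally exponentially stable system in our class with rational data. The state dimension of the construction is large and is not optimized.

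## 1 Introduction

For linear time-invariant systems, the $\mathcal L_2$-gain is characterized exactly by a *linear matrix inequality* (LMI) that can be solved numerically. Contraction analysis [2] and differential dissipativity [3] aim at a similar theory for nonlinear systems by imposing an LMI on the linearized dynamics. Verhoek, Koelewijn, Haesaert and Tóth [1] showed that one such inequality, in a state-dependent matrix $M(x)$, certifies incremental dissipativity and the main incremental performance measures. It is infinite-dimensional but convex. In practice it is reduced to finite semidefinite programs through *differential parameter-varying* (DPV) inclusions [1] or sums of squares [4].

Two questions determine the reach of this approach. The first is necessity. The incremental gain equals the worst gain of the linearizations [5], and [1, Sec. 4.1] asks how necessity can be recovered within the dissipativity framework. The second is whether the inequality can be decided, or its optimal value approximated, by a finite computation.

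Some answers are known. Without inputs, an exponentially stable equilibrium always admits a contraction metric on compact subsets of its basin [6]. With inputs, necessity can fail, because stable switched linear systems need not have a quadratic Lyapunov function [7], or one of any prescribed degree [8]. In those examples, the failure is detected by a finite computation.

Undecidability results in control usually concern stability itself. See [9], and the recent results on polynomial vector fields by Korda and by Shevchenko, Liu and Liu reviewed in [10]. Under quantitative stability assumptions, the regional Lyapunov certificates studied in [10] have exponential, hence computable, complexity. For the robust polynomial dynamics in [11], existence of safety certificates is PSPACE-complete. These results leave room for an effective theory of the convex test on systems whose stability is known.

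The contributions of this paper are:

1. an exact characterization of how the optimal rate certified by the test can depend on a parameter;
2. undecidability of the test, with an infinite gap in the gain, on a fixed family with uniform stability and gain bounds;
3. computability of the true gain, which shows that the convex relaxation is strictly harder than the problem it relaxes.

Our systems forget their past exponentially fast. They only measure how far the input is from satisfying certain equations, and this error drives a filter that remembers the recent input. Such memory helps quadratic certificates, as in the path-dependent conditions of Lee and Dullerud [12]. A metric can read the filter however small its state is, but not when that state is exactly zero. The test therefore distinguishes exact solutions of the equations from approximate ones.

To build the equations, we use the Diophantine encoding of Richardson [13] and Matiyasevich [14] and the time compression used by Moore [15]. The duality argument follows the auxiliary-function method for time averages, see [16]. The form of the characterization is modeled on that of Hochman and Meyerovitch [17] for entropies of subshifts.

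Section 2 defines the problem, and Section 3 proves the characterization. Section 4 derives the consequences for performance analysis. Examples and conclusions are given in Sections 5 and 6.

**Notation.** The Euclidean norm is $|\cdot|$, and $e_i$ are the standard basis vectors. The order on symmetric matrices is $\preceq$, and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The probability simplex in $\mathbb R^K$ is $\Delta$. A dot on a function denotes its derivative along the dynamics.

## 2 Problem definition

We consider systems

$$\Sigma:\quad \dot x=f(x,u),\qquad y=h(x), \tag{1}$$

where $f$ and $h$ are polynomial and $f$ is affine in $u$. Inputs are measurable with values in $\mathcal U$, and the state set $\mathcal X$ is forward invariant. Both sets are compact and convex, have nonempty interior, and are described by polynomial inequalities with rational coefficients. The differential form of (1) is

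$$\delta\dot x=A\,\delta x+B\,\delta u,\qquad \delta y=C\,\delta x, \tag{2}$$

with $A=\partial f/\partial x$, $B=\partial f/\partial u$ and $C=\partial h/\partial x$.

A *family* $\Sigma_\beta$, $\beta\in[-1,1]$, consists of systems (1) with common $\mathcal X$, $\mathcal U$ and $h$, and with $f=f_0+\beta b$. Here $b$ is a constant vector, and $f_0,b,h$ have rational coefficients. The matrix functions $A,B,C$ do not depend on $\beta$.

**Definition 1 (Incremental gain and stability).** The gain $\gamma_*(\Sigma)$ is the least $\gamma$ such that $\|y-\tilde y\|_{\mathcal L_2[0,T]}\le\gamma\|u-\tilde u\|_{\mathcal L_2[0,T]}$ for all $T$ and all pairs of solutions with the same initial state in $\mathcal X$. The system is incrementally exponentially stable if there are $c,\lambda>0$ such that

$$|x(t)-\tilde x(t)|\le ce^{-\lambda t}|x(0)-\tilde x(0)|$$

for all pairs of solutions in $\mathcal X$ with the same input.

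**Definition 2 (Convex test [1]).** The system passes the test for the supply $(Q,S,R)$ if there is a $\mathcal C^1$ function $M(x)\succ0$ near $\mathcal X$ such that $V=\delta x^\top M(x)\delta x$ satisfies

$$\dot V\le \delta u^\top Q\,\delta u+2\,\delta u^\top S\,\delta y+\delta y^\top R\,\delta y \tag{3}$$

for all $(x,u)\in\mathcal X\times\mathcal U$ and all $\delta x,\delta u$.

For $R\preceq0$, the test implies incremental dissipativity [1]. For the $\mathcal L_2$-gain it reads

$$\begin{pmatrix}\dot M+A^\top M+MA+C^\top C&MB\\ B^\top M&-\gamma^2I\end{pmatrix}\preceq0, \tag{4}$$

and it implies $\gamma_*\le\gamma$.

**Definition 3 (Certified rate).** Let $\mathcal K$ be compact and $k\ge1$. Consider functions $V(x,\delta x)$ that are positive definite forms of degree $2k$ in $\delta x$, with coefficients that are $\mathcal C^1$ near $\mathcal K$. The rate $\lambda_k(\Sigma,\mathcal K)$ is the supremum of all real $\lambda$ for which some such $V$ satisfies

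$$\dot V\le-2k\lambda V\quad\text{on }\mathcal K\times\mathcal U,\text{ for }\delta u=0. \tag{5}$$

A contraction metric on $\mathcal K$ exists exactly when $\lambda_1>0$. Taking powers of a quadratic $V$ shows that $\lambda_k\ge\lambda_1$.

**Definition 4 (Lower semicomputability).** A function $\ell:[-1,1]\to\mathbb R$ is lower semicomputable if an algorithm lists pairs $(\mathcal I,r)$, each consisting of a rational open interval and a rational number, such that

$$\ell(\beta)=\sup\{r:(\mathcal I,r)\text{ is listed and }\beta\in\mathcal I\}.$$

Such a function may be discontinuous, and its values need not be computable.

## 3 Main results

### 3.1 Characterization of the certified rate

Searching through polynomial storage functions gives one restriction on the certified rate.

**Proposition 5 (Semicomputability).** *For every family and every $k$, the function $\beta\mapsto\lambda_k(\Sigma_\beta,\mathcal X)$ is bounded and lower semicomputable.*

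*Proof.* List $(\mathcal I,r)$ whenever some polynomial $V$ with rational coefficients, of the kind in Definition 3, satisfies (5) with $\lambda=r$ for all $\beta\in\mathcal I\cap[-1,1]$. For a given $V$, this is decidable by Tarski's theorem [18].

If $r<\lambda_k(\Sigma_\beta,\mathcal X)$, some $V$ satisfies (5) with $\lambda=r$ strictly for $|\delta x|=1$. By compactness, this persists under $\mathcal C^1$ approximation of its coefficients by rational polynomials and under small changes of $\beta$. Hence the list has the required supremum.

Let $\bar a=\max\|A\|$. The choice $V=|\delta x|^{2k}$ gives $\lambda_k\ge-\bar a$. No nonzero variation decays faster than $e^{-\bar at}$, so $\lambda_k\le\bar a$. ∎

The main result is that there is no other restriction, even when the true behavior is uniformly good.

**Theorem 6 (Universality of the convex test).** *Let $\ell:[-1,1]\to[-1,1]$ be lower semicomputable and let $d\ge1$. There is a family $\Sigma_\beta$, with $f_0$ of degree two and $y=\kappa x$ for some $\kappa>0$, that has the following properties.*

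*(i) Every $\Sigma_\beta$ has $\gamma_*\le1$ and is incrementally exponentially stable, with $\lambda=1$ and $c$ independent of $\beta$.*

*(ii) For every $\beta$, every $k\le d$ and every compact $\mathcal K\supseteq\mathcal X$,*

$$\lambda_k(\Sigma_\beta,\mathcal K)=\ell(\beta).$$

*(iii) If $\ell(\beta)>\frac12$, some $V=\delta x^\top M(x)\delta x$ satisfies*

$$\dot V\le-V+\tfrac14|\delta u|^2,\qquad V\ge4|\delta y|^2 \tag{6}$$

*on $\mathcal X\times\mathcal U$. In particular, (4) holds strictly with $\gamma=1$. If $\ell(\beta)<0$, then (3) is infeasible for every supply with $R\preceq0$, whatever output is used.*

Multiplying $f$ by a positive integer multiplies all rates by that integer. We therefore obtain the following.

**Corollary 7 (Characterization).** *For each $k$, the functions $\beta\mapsto\lambda_k(\Sigma_\beta,\mathcal X)$ are exactly the bounded lower semicomputable functions. All of them arise from quadratic families that are uniformly incrementally exponentially stable.*

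The rest of this section proves Theorem 6.

### 3.2 Construction of the family

The first ingredient is a planar switched system. A short memory of its switching signal gives it a quadratic certificate, while without memory no form of degree at most $2d$ certifies decay.

**Lemma 8 (Planar block).** *Let $K=2d+1$. There are rational $2\times2$ matrices $L_i$ and $P_i=P_i^\top$, a rational $\nu>0$, unit vectors $r_i$ and weights $\alpha_i>0$, for $i=1,\dots,K$, such that $L_i+L_i^\top\preceq0$, $I\preceq P_i\preceq2I$, and*

$$\nu(P_i-P_j)-L_iP_j-P_jL_i^\top\succeq8P_j\quad\text{for all }i,j. \tag{7}$$

*Moreover, every form $W$ on $\mathbb R^2$ of even degree at most $2d$ satisfies*

$$\textstyle\sum_i\alpha_i\nabla W(r_i)^\top L_ir_i=0. \tag{8}$$

*Proof.* A trigonometric polynomial $g$ of degree at most $d$ in $2\varphi$ is determined by its values at $K$ angles $\varphi_i$ that are distinct modulo $\pi$. Its mean is therefore $\sum_i\alpha_ig(\varphi_i)$, with weights that depend continuously on the angles. For $\varphi_i=i\pi/K$, all weights equal $1/K$. Choose nearby angles for which the weights are positive and $r_i=(\cos\varphi_i,\sin\varphi_i)$ is rational.

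Put $n_i=Jr_i$ and $L_i=J-n_in_i^\top$. Since $L_ir_i=Jr_i$, the sum in (8) is the mean of $\frac{\mathrm d}{\mathrm d\varphi}W(\cos\varphi,\sin\varphi)$, which is zero.

Let $s_j$ be obtained from $r_j$ by a rational rotation through a small angle $\vartheta>0$, and put $P_j=I+\epsilon s_js_j^\top$. The left side of (7) equals $2n_in_i^\top+\epsilon H_{ij}$, where $H_{ij}$ is independent of $\epsilon$. Since $r_i^\top L_i=-n_i^\top$,

$$r_i^\top H_{ij}r_i=\nu\big((r_i^\top s_i)^2-(r_i^\top s_j)^2\big)+2(n_i^\top s_j)(r_i^\top s_j).$$

For $j=i$, this is $\sin2\vartheta>0$. For $j\ne i$, the coefficient of $\nu$ is positive when $\vartheta$ is small, so the expression is positive for large $\nu$. A Schur complement in the basis $(r_i,n_i)$ now shows that the left side of (7) is positive definite for small rational $\epsilon\in(0,1]$. Multiplying $\nu$ and all $L_i$ by one large integer gives (7) and preserves the other properties. ∎

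The second ingredient encodes $\ell$ in the exact solvability of quadratic equations.

**Lemma 9 (Encoding).** *There are rational boxes $\mathcal Q$ and $\mathcal W$, where the first coordinate $\theta$ of $q\in\mathcal Q$ ranges over $[-1,1]$, and a map*

$$E_\beta(q,v,w)=E_0(q,v,w)+\beta b_0$$

*with the following properties. The data $E_0,b_0$ are rational, $E_0$ has degree at most two and is affine in $(v,w)$, and $|E_\beta|\le1$ on $\mathcal Q\times\mathcal Q\times\mathcal W$. Call a solution of $\dot q=2(v-q)$ on $[0,\infty)$, with $q,v\in\mathcal Q$ and $w\in\mathcal W$, exact if $E_\beta=0$ almost everywhere. Then:*

*(a) along every exact solution, $\theta$ is constant and $\theta\le-\ell(\beta)$;*

*(b) there is a periodic exact solution with $\theta=-\ell(\beta)$.*

*Proof.* See Appendix B.1. ∎

The state of $\Sigma_\beta$ is $x=(q,\eta,m,z)$, with $m\in\mathbb R^K$ and $z\in\mathbb R^2$. The input is $u=(v,w,a)\in\mathcal Q\times\mathcal W\times\Delta$. We eliminate $a_K$, so that $\mathcal U$ has nonempty interior. Define

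$$\rho=\sum_jm_j,\qquad X=\sum_jm_jP_j,\qquad \Lambda=\sum_ia_iL_i+\theta I.$$

The dynamics are

$$\begin{aligned}
\dot q&=2(v-q),\\
\dot\eta&=-2\eta+E_\beta(q,v,w),\\
\dot m&=-2m+\nu(\rho a-m)+|\eta|^2e_1,\\
\dot z&=\Lambda z+\rho^2e_1.
\end{aligned}\tag{9}$$

They have degree two and are affine in $u$. Note that $\dot\rho=-2\rho+|\eta|^2$. The state set is

$$\mathcal X=\{x:\ q\in\mathcal Q,\ |\eta|\le1,\ m\ge0,\ \rho\le1,\ zz^\top\preceq X\}.$$

It is compact and has nonempty interior. It is convex because its last condition is an LMI in $(m,z)$. On $\mathcal X$ we have $\rho I\preceq X\preceq2\rho I$ and $|z|^2\le2\rho$.

For a symmetric matrix $Y$ depending on the state or on time, write

$$\mathscr DY=\dot Y-\Lambda Y-Y\Lambda^\top.$$

Multiplying (7) by $a_im_j$ and summing gives, for $m\ge0$ and $\theta\le1$,

$$\mathscr DX\succeq(6-2\theta)X+|\eta|^2P_1\succeq4X+|\eta|^2I. \tag{10}$$

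We check that $\mathcal X$ is invariant. The conditions on $q$, $\eta$ and $\rho$ are preserved by their linear equations. The condition $m\ge0$ is preserved because the $m$-equation has a Metzler matrix and nonnegative forcing. Finally, $N=X-zz^\top$ satisfies

$$\mathscr DN\succeq4X-\rho^2(e_1z^\top+ze_1^\top)\succeq4X-zz^\top-\rho^4I\succeq N.$$

By variation of constants, $N\succeq0$ is preserved.

### 3.3 Incremental stability and gain of the family

The next lemma reduces the analysis to a $2\times2$ inequality. Write $\chi=(q,\eta,m)$.

**Lemma 10 (Storage function).** *There are a constant $c_0>0$ and a quadratic form $V_0(\delta\chi)\ge|\delta\chi|^2$, both independent of $\beta$, with the following property. If $\lambda\le1$ and*

$$0\prec Y\preceq3I,\qquad \mathscr DY\succeq2\lambda Y+2\rho I, \tag{11}$$

*either on $\mathcal X\times\mathcal U$ or along a solution in $\mathcal X$, then $V=\delta z^\top Y^{-1}\delta z+V_0$ satisfies, in the same sense,*

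$$V\ge\tfrac13|\delta x|^2,\qquad \dot V\le-2\lambda V+c_0|\delta u|^2. \tag{12}$$

*Proof.* The variations $\delta q,\delta\eta,\delta\rho,\delta m$, in this order, form a cascade. Its diagonal terms are $-2,-2,-2,-(2+\nu)$, and its couplings are bounded independently of $\beta$. By Young's inequality, a weighted sum $U$ of their squared norms, with all weights at least one, satisfies $\dot U\le-3U+c_1|\delta u|^2$.

Next, $\delta\dot z=\Lambda\delta z+g$, where

$$g=\Big(\sum_i\delta a_iL_i+\delta\theta\,I\Big)z+2\rho\,\delta\rho\,e_1.$$

Since $|z|^2\le2\rho$ and $\rho\le1$, we have $|g|^2\le c_2\rho(U+|\delta u|^2)$ for a fixed $c_2\ge1$. Put $V_1=\delta z^\top Y^{-1}\delta z$ and $\xi=Y^{-1}\delta z$. Then

$$\begin{aligned}
\dot V_1&=-\xi^\top(\mathscr DY)\xi+2\xi^\top g\\
&\le-2\lambda V_1-2\rho|\xi|^2+2|\xi||g|\\
&\le-2\lambda V_1+c_2(U+|\delta u|^2).
\end{aligned}$$

The claim follows with $V_0=c_2U$ and $c_0=c_2(1+c_1)$. ∎

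Fix a rational $\kappa>0$ with $48c_0\kappa^2\le1$, and set $y=\kappa x$. Whenever (12) holds with $\lambda\ge\frac12$, the function $V/(4c_0)$ satisfies (6).

*Proof of Theorem 6(i).* Along any solution, introduce the auxiliary signals

$$\dot\mu=\nu(a-\mu),\quad\mu(0)\in\Delta,\qquad P=\sum_j\mu_jP_j. \tag{13}$$

Then $\mu(t)\in\Delta$ and $I\preceq P\preceq2I$. By (7),

$$\mathscr DP\succeq(8-2\theta)P. \tag{14}$$

Thus $Y=P$ satisfies (11) with $\lambda=1$ along every solution in $\mathcal X$. By (12), each differential form has $\mathcal L_2$-gain at most one. Its free response is bounded by $ce^{-t}|\delta x(0)|$, with $c$ fixed. Integrating these bounds along line segments of inputs and of initial states proves (i). ∎

We will also use that *every solution of (9), from any initial state, converges to $\mathcal X$*. To see this, compare it with a solution $\tilde x$ in $\mathcal X$ that has the same input. The cascade structure gives $\chi-\tilde\chi\to0$, so eventually $\theta\le2$. By (14), $z-\tilde z$ then obeys an exponentially stable linear equation. Its forcing $(\theta-\tilde\theta)\tilde z+(\rho^2-\tilde\rho^2)e_1$ tends to zero, so $z-\tilde z\to0$.

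### 3.4 Certified rate of the family

The signal $\mu$ is not a state, so the test cannot use it. It can use $m$, but $X$ vanishes when $m=0$. The following lemma provides a correction term.

**Lemma 11 (Auxiliary function).** *Let $f$ and $\mathcal U$ be as in Section 2. Let $\mathcal K$ be compact, and let $\phi$ and $e\ge0$ be continuous on $\mathcal K$. Suppose that every solution $x:[0,\infty)\to\mathcal K$ with $e(x(t))\equiv0$ satisfies $\limsup_{t\to\infty}\phi(x(t))<0$. Then there are a polynomial $\tau$ and a constant $c\ge0$ such that $\dot\tau+ce>\phi$ on $\mathcal K\times\mathcal U$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 6(ii) and (iii).*

*Upper bound.* Take the periodic solution of Lemma 9(b), and set $\eta=0$, $m=0$ and $z=0$. This gives a periodic solution $x(t)\in\mathcal X$ of (9), whatever $a$ is. A variation with $\delta\chi=0$ and $\delta u=0$ satisfies $\delta\dot\chi=0$ and $\delta\dot z=\Lambda\delta z$.

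Suppose that $V$ satisfies (5) with $k\le d$, and put

$$\bar V(t)=\sum_i\alpha_iV\big(x(t),(0,r_i)\big)>0.$$

Evaluate (5) at $x(t)$ with $a=e_i$ and $\delta x=(0,r_i)$, multiply by $\alpha_i$, and sum over $i$. The velocity $\dot x(t)$ is the same for all $i$, and the terms containing $L_i$ cancel by (8). Euler's identity for homogeneous functions gives

$$\dot{\bar V}+2k\theta\bar V\le-2k\lambda\bar V$$

almost everywhere. Since $\bar V$ is Lipschitz, positive and periodic, $\lambda\le-\theta=\ell(\beta)$.

*Lower bound on $\mathcal X$.* Let $\lambda<\ell(\beta)$. If $\eta\equiv0$ along a solution in $\mathcal X$, then $E_\beta=0$ almost everywhere. By Lemma 9(a), $\theta+\lambda$ is then a negative constant. Lemma 11 therefore gives $\tau$ and $c$ such that

$$\dot\tau\ge2(\theta+\lambda)-c|\eta|^2\quad\text{on }\mathcal X\times\mathcal U.$$

Put $\psi=\epsilon\exp\tau$, with $\epsilon>0$ so small that $\psi\le1$ and $c\psi\le1$ on $\mathcal X$. Since $\Lambda+\Lambda^\top\preceq2\theta I$,

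$$\mathscr D(\psi I)\succeq(\dot\psi-2\theta\psi)I\succeq(2\lambda\psi-|\eta|^2)I.$$

Add (10). The terms $|\eta|^2$ cancel, and $Y=X+\psi I$ satisfies

$$\mathscr DY\succeq4X+2\lambda\psi I=2\lambda Y+(4-2\lambda)X\succeq2\lambda Y+2\rho I.$$

Also $0\prec Y\preceq3I$. Lemma 10 now gives a smooth metric with rate $\lambda$ on $\mathcal X$.

*Lower bound on $\mathcal K$.* Use a cutoff to extend this metric to a smooth positive definite $M$ on the whole space, unchanged near $\mathcal X$. Let $\omega(x)$ be the maximum of $\dot V/V$ over $u\in\mathcal U$ and $|\delta x|=1$, with $\delta u=0$. This function is continuous and is at most $-2\lambda$ on $\mathcal X$.

Let $\lambda'<\lambda$. Every solution converges to $\mathcal X$, so Lemma 11 applies on $\mathcal K$ with $\phi=\omega+2\lambda'$ and $e=0$. For the resulting $\tau$, the metric $\exp(-\tau)M$ has rate $\lambda'$ on $\mathcal K$. Hence $\lambda_k\ge\lambda_1\ge\ell(\beta)$, which proves (ii).

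*Dissipativity.* If $\ell(\beta)>\frac12$, take $\lambda=\frac12$ in the construction on $\mathcal X$. Then $V/(4c_0)$ satisfies (6). Conversely, (3) with $R\preceq0$ gives $\dot V\le0$ for $\delta u=0$. This implies $\lambda_1\ge0$, which is impossible if $\ell(\beta)<0$. ∎

**Remark 12 (Dependence on the realization).** If $\mu$ from (13) is appended to the state, the input-output behavior is unchanged. The test is then feasible for every $\beta$, with the single explicit choice $Y=\sum_j\mu_jP_j$.

## 4 Limits of performance analysis via convex tests

### 4.1 Incremental $\mathcal L_2$-gain

**Theorem 13 (Undecidability).** *There is a quadratic family satisfying Theorem 6(i) such that, for every integer $j\ge1$:*

- *if the $j$-th Turing machine halts on empty input, then $\Sigma_{1/j}$ satisfies (4) strictly with $\gamma=1$ and a polynomial $M$;*
- *otherwise, $\Sigma_{1/j}$ satisfies (4) for no $\gamma$ and has no contraction metric on $\mathcal X$.*

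*No algorithm distinguishes these cases. In the first case, the least degree of a feasible polynomial $M$ is not bounded by any computable function of $j$.*

*Proof.* Let $\mathcal O$ be the union, over all halting machines $j$, of the open intervals with center $1/j$ and radius $1/(2j(j+1))$. Then $1/j\in\mathcal O$ exactly when machine $j$ halts. The function $\ell$ that equals $1$ on $\mathcal O$ and $-1$ elsewhere is lower semicomputable. Apply Theorem 6. A strict solution of (4) can be replaced by a polynomial one through $\mathcal C^1$ approximation.

Feasibility with a polynomial $M$ of given degree is decidable [18]. A computable degree bound would therefore decide the halting problem. ∎

Thus no decidable condition identifies the incrementally stable systems for which the test is necessary. Nor is there a complete, algorithmically checkable system of finite infeasibility certificates, since it would enumerate the non-halting machines.

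The value $\gamma=1$ refers to the set $\mathcal X$. On any larger compact set, Theorem 6(ii) gives the same alternative with some finite $\gamma$ in the first case. Indeed, a sufficiently large multiple of a contraction metric satisfies (4) for large $\gamma$.

### 4.2 Other performance measures

The generalized $\mathcal H_2$ test of [1], with state-dependent $M$, requires

$$\dot V<\gamma|\delta u|^2,\qquad|\delta y|^2<\gamma V.$$

The $\mathcal L_\infty$ test requires, for some $k_1,k_2>0$,

$$\dot V+k_1V<k_2|\delta u|^2,\qquad\gamma^{-1}|\delta y|^2<k_1V+(\gamma-k_2)|\delta u|^2.$$

These are strict inequalities between quadratic forms. For passivity, we use the output $y_{\rm p}=u+C_0y$, where $C_0$ is any rational matrix of the appropriate size with $\|C_0\|\le1$. The test is $\dot V\le2\,\delta u^\top\delta y_{\rm p}$.

**Corollary 14 (Passivity, $\mathcal L_\infty$-gain and generalized $\mathcal H_2$-norm).** *For $\Sigma_{1/j}$ from Theorem 13, these three tests are feasible, with $\gamma=1$ in the two gain tests, if machine $j$ halts. Otherwise they are infeasible for every $\gamma$.*

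*Proof.* Each test implies $\dot V\le0$ for $\delta u=0$, which gives the negative case. In the positive case, (6) implies both gain tests with $\gamma=1$ and $k_1=k_2=\frac12$. It also implies the passivity test, because $2\,\delta u^\top\delta y_{\rm p}\ge|\delta u|^2-|\delta y|^2$. ∎

### 4.3 Finite convex computation

The Jacobians of (9) are affine in $(x,u)$ and independent of $\beta$. All members of the family therefore share one affine DPV inclusion. The next result applies however the inclusion, the rate bounds, the basis functions and the multipliers are chosen.

**Corollary 15 (Incompleteness of finite relaxations).** *Suppose that an algorithm assigns to each $\Sigma_{1/j}$ a finite semidefinite program with rational data, whose feasibility implies (4) for some $\gamma$. Then this program is infeasible for infinitely many $j$ for which (4) holds strictly with $\gamma=1$.*

*Proof.* Feasibility of each program is decidable [18]. If there were only finitely many such $j$, the programs and a finite list of exceptions would decide the halting problem. ∎

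### 4.4 Computation of the true gain

**Proposition 16 (Computability of the incremental gain).** *There is an algorithm that computes $\gamma_*(\Sigma)$ to any prescribed accuracy for every incrementally exponentially stable system (1) with rational coefficients. The stability constants need not be supplied.*

*Proof.* See Appendix B.2. ∎

## 5 Examples

**Example 17.** The loss of memory can be seen in four states. Let $a,\beta\in[-1,1]$ and $L(a)=J-\operatorname{diag}(1+a,1-a)$, and consider

$$\dot\rho=-2\rho+\beta^2,\qquad\dot m=-2m+100(a\rho-m),\qquad\dot z=\Lambda z,$$

with $\Lambda=100L(a)+I$. We take $\mathcal K=\{|m|\le\rho\le1,\ |z|\le1\}$.

For $\beta=0$, the origin is an equilibrium for every $a$. Let $M$ be the $z$-block at the origin of a metric with rate $\lambda$. Evaluating (5) at $(a,\delta z)=(-1,e_1)$ and $(1,e_2)$ gives

$$100M_{12}+(1+\lambda)M_{11}\le0,\qquad-100M_{12}+(1+\lambda)M_{22}\le0.$$

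Adding these shows that $\lambda_1\le-1$.

For $\beta\neq0$, put $F=-\frac1{10}\begin{pmatrix}2&1\\1&-2\end{pmatrix}$ and $X=\rho I+mF$, so that $\frac34\rho I\preceq X\preceq\frac54\rho I$. Consider the matrix $(a\rho-m)F-LX-XL^\top$. At $a=\pm1$, one diagonal entry is $\rho/5$, the other is at least $3\rho$, and the off-diagonal entry is at most $2\rho/5$ in modulus. Being affine in $a$, the matrix is at least $\rho I/10$ for all $a$.

It follows that $\mathscr DX\succeq4X+\beta^2I$, and $Y=X+\frac14\beta^2I$ satisfies $\mathscr DY\succeq2Y$. Adding a suitable constant quadratic form in $(\delta\rho,\delta m)$ to $\delta z^\top Y^{-1}\delta z$ certifies every rate below one. Thus $\lambda_1\ge1$ for every $\beta\ne0$, however small. ◀

**Example 18.** Enumerate the rationals, and let $\mathcal O$ be the union of open intervals of length $2^{-j}/50$ centered at the $j$-th one. Apply Theorem 6 with $\ell=1$ on $\mathcal O$ and $\ell=-1$ elsewhere. Every member of the family has incremental gain at most one, and the test certifies this for every rational bias. Nevertheless, for at least 99% of the biases, in Lebesgue measure, it certifies no finite gain.

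Alternatively, let $\ell$ be the constant $\sum_j3^{-j}$, summed over the halting machines. Then $\Sigma_0$ is a single quadratic system with rational coefficients whose best certified contraction rate is positive and not computable. ◀

## 6 Conclusions

For polynomial input-affine systems on compact sets, the rate certified by a state-dependent metric can depend on a bias in any bounded lower semicomputable way. Consequently, the convex tests for contraction and incremental performance are undecidable, even among quadratic systems with known uniform stability and gain bounds. Raising the degree of the storage function in the variation to any fixed value does not remove the obstruction. The true incremental gain remains computable for these stable systems.

The systems constructed here are large and rely on exact algebraic identities. The results do not exclude complete tests for low-dimensional or structured classes, or tests that change the realization as in Remark 12.

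## Appendix A: Existence of auxiliary functions

We use the stationary case of the superposition principle [19, Thm. 8.2.1]. Suppose that a probability measure $\Pi_0$ on $\mathbb R^n$ and a bounded Borel vector field $\bar f$ satisfy $\int\nabla\tau^\top\bar f\,\mathrm d\Pi_0=0$ for all smooth compactly supported $\tau$. Then there is a random absolutely continuous solution of $\dot x=\bar f(x)$ on $[0,1]$ such that each $x(t)$ has law $\Pi_0$. Concatenating its conditional laws given the initial point extends it to $[0,\infty)$.

*Proof of Lemma 11.* Suppose that the conclusion fails. In $\mathcal C(\mathcal K\times\mathcal U)$, the convex cone $\{\dot\tau+ce:\tau\text{ polynomial},\ c\ge0\}$ is then disjoint from the open convex set $\{g:g>\phi\}$. A separating functional is positive, because the second set is closed under adding nonnegative functions. It is nonpositive on the cone. We thus obtain a probability measure $\Pi$ with

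$$\int\dot\tau\,\mathrm d\Pi=0\ \text{ for all polynomials }\tau,\qquad\int e\,\mathrm d\Pi=0,\qquad\int\phi\,\mathrm d\Pi\ge0.$$

The first identity extends to smooth $\tau$ by approximation.

Let $\Pi_0$ be the $x$-marginal of $\Pi$, and let $\bar u(x)\in\mathcal U$ be the conditional mean of $u$. Put $\bar f(x)=f(x,\bar u(x))$ on $\mathcal K$, and $\bar f=0$ elsewhere. Since $f$ is affine in $u$, the superposition principle applies.

Almost surely, the resulting solution satisfies $x(t)\in\mathcal K$ and $e(x(t))=0$ at all rational times, and hence at all times. The hypothesis and Fatou's lemma give

$$0\le\limsup_{t\to\infty}\mathbb E\,\phi(x(t))\le\mathbb E\limsup_{t\to\infty}\phi(x(t))<0,$$

a contradiction. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 9

Let $\mathcal F=\{p=(p_1,\theta)\in[-1,1]^2:\theta\le-\ell(p_1)\}$. A point of the square lies outside $\mathcal F$ exactly when it lies in a strip $\mathcal I\times(-r,\infty)$ for some pair listed in Definition 4.

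*Step 1: an inequality in real variables.* Let $\mathcal N$ consist of all $n\in\mathbb Z^4$ with $n_3,n_4>0$ for which the disc $\{p:|n_3p-(n_1,n_2)|<n_4\}$ lies in one of these strips. The discs cover the strips. The set $\mathcal N$ is computably enumerable and closed under multiplication by positive integers.

By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $D$ in $N\ge4$ variables whose zero set in $\mathbb Z^N$ projects onto $\mathcal N$. For $\xi\in\mathbb R^N$, define

$$G(p,\xi)=|\xi_3p-(\xi_1,\xi_2)|^2-\xi_4^2,\qquad\Gamma(\xi)=D(\xi)^2+\sum_i\sin^2(\pi\xi_i).$$

Choose an integer polynomial $\Upsilon(\xi)\ge1$ that bounds $|G|$, $|\nabla_\xi G|$ and $|\nabla D|$ on $\xi+[-\frac12,\frac12]^N$, for all $p$ in the square. We claim that, for such $p$,

$$p\in\mathcal F\iff H(p,\xi):=G+1+4\Upsilon^3\Gamma\ge0\ \text{ for all }\xi\in\mathbb R^N. \tag{15}$$

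If $p\notin\mathcal F$, some element of $\mathcal N$ has $G<0$, and a multiple of it has $G<-1$. Complete this multiple to an integer zero of $D$. At that point $\Gamma=0$ and $H<0$.

Now let $p\in\mathcal F$, and let $n$ be an integer point nearest to $\xi$. Then $|\xi-n|\le\sqrt\Gamma$.

- If $D(n)=0$, then $G(p,n)\ge0$. Hence $G(p,\xi)\ge-\Upsilon\sqrt\Gamma\ge-1-\Upsilon^2\Gamma$.
- If $D(n)\ne0$, then $1\le|D(n)|\le2\Upsilon\sqrt\Gamma$. Hence $G(p,\xi)\ge-\Upsilon\ge-4\Upsilon^3\Gamma$.

In both cases $H\ge0$, which proves (15).

*Step 2: a dense curve.* The curve $\xi_i(s)=s\sin(s^{2i})$, $s\ge0$, is dense in $\mathbb R^N$. Indeed, given $\xi^*$ and a large $s_0$, the intermediate value theorem gives successive times $s_0\le s_1\le\dots\le s_N$ with

$$\xi_i(s_i)=\xi_i^*,\qquad s_i-s_{i-1}=O(s_0^{1-2i}).$$

Since $\xi_i'(s)=O(s^{2i})$, it follows that $\xi_i(s_N)-\xi_i^*=O(1/s_0)$. It therefore suffices to check (15) along this curve.

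*Step 3: a polynomial differential equation.* For a real parameter $\varpi$, let $Z(s)$ collect the functions

$$s,\quad\sin s^{2i},\quad\cos s^{2i},\quad\sin(\varpi\xi_i(s)),\quad\cos(\varpi\xi_i(s)),\quad\arctan s,\quad\frac1{1+s^2}.$$

Then $Z'=g(Z,\varpi)$ for a polynomial map $g$ with rational coefficients. The initial value $Z(0)$ is rational and independent of $\varpi$. Both $Z$ and $Z'$ grow at most polynomially.

Consider the inequality $H(p,\xi(s))\ge0$, with $\pi$ replaced by $\varpi$, together with

$$0\le s(\varpi-2\arctan s)\le2.$$

These are three polynomial inequalities $h_i(Z(s),\varpi,p)\ge0$ with rational coefficients. The last two hold for all $s\ge0$ exactly when $\varpi=\pi$. Hence all three hold for all $s\ge0$ exactly when $\varpi=\pi$ and $p\in\mathcal F$.

*Step 4: compression of time.* For $0<\sigma\le1$, put $\hat Z(\sigma)=\sigma^{k_1}Z(1/\sigma-1)$. Choose the integer $k_1$ so large that, for $\varpi=\pi$, this extends to a Lipschitz function on $[0,1]$. For a sufficiently large integer $k_2$, the expressions

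$$\hat g=\sigma^{k_2}\big(k_1\zeta/\sigma-\sigma^{k_1-2}g(\sigma^{-k_1}\zeta,\varpi)\big),\qquad\hat h_i=\sigma^{k_2}h_i(\sigma^{-k_1}\zeta,\varpi,p)$$

are polynomials in $(\sigma,\zeta,\varpi,p)$. Moreover, $\sigma^{k_2}\hat Z'=\hat g$ at $\zeta=\hat Z(\sigma)$. With a large integer $c$, impose the constraints

$$\begin{gathered}
p_1=\beta,\qquad\dot\theta=0,\qquad\dot\varpi=0,\\
\dot o=Jo,\qquad|o|^2=1,\qquad\sigma=o_1^2,\\
\sigma^{k_2}\dot\zeta=\dot\sigma\,\hat g,\qquad|\zeta-Z(0)|^2\le c(1-\sigma),\qquad\hat h_i\ge0.
\end{gathered}\tag{16}$$

Take a Lipschitz solution on $[0,\infty)$ with $|\theta|\le1$, and an open interval between consecutive zeros of $\sigma$. At its midpoint, $\sigma=1$ and hence $\zeta=Z(0)$. The equation for $\zeta$ is regular on this interval, so uniqueness gives $\zeta(t)=\hat Z(\sigma(t))$ throughout it. Since $\sigma$ takes every value in $(0,1]$, Step 3 yields $(\beta,\theta)\in\mathcal F$.

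Conversely, let $(\beta,\theta)\in\mathcal F$. Then $\varpi=\pi$, $o=(\cos t,\sin t)$ and $\zeta=\hat Z(\cos^2t)$ give a periodic solution of (16). At $\sigma=0$, the inequalities hold by continuity. This solution is bounded and Lipschitz, uniformly in $(\beta,\theta)$.

*Step 5: reduction to degree two.* Let $q$ collect the variables in (16), with $\theta$ first. Add one coordinate for each monomial in these variables, up to the largest degree that occurs. Define each new coordinate by an equation $q_i=q_jq_l$ in earlier coordinates. All constraints can then be written with degree at most two in $(q,\dot q)$ and affine in $\dot q$.

Turn each inequality into an equation with a slack input $w_i\in[0,\bar c]$, and substitute $\dot q=2(v-q)$. Let the factors of $\mathcal Q$ other than the first be $[-\bar c,\bar c]$. For a large integer $\bar c$, the periodic solutions of Step 4 satisfy $q\in\mathcal Q$, $v=q+\dot q/2\in\mathcal Q$ and $w\in\mathcal W$.

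Let $E_\beta$ be the vector of residuals, multiplied by a small positive rational so that $|E_\beta|\le1$. The bias occurs only in the residual $p_1-\beta$. Statements (a) and (b) follow from Step 4. ∎

### B.2 Proof of Proposition 16

The gain $\gamma_*$ is the supremum of the $\mathcal L_2$-gains of (2) over all solutions in $\mathcal X$, as in [5]. One inequality follows by integrating along segments of inputs. The other follows by differentiating at inputs with values in compact subsets of the interior of $\mathcal U$, and using continuity on finite horizons.

Let $\Phi(t,s)$ be the transition matrix of (2), and let $\mathcal G(t,s)=C(t)\Phi(t,s)B(s)$ be its input-output kernel. Fix an integer horizon $T$. The equation for $(x,\Phi)$ is polynomial and affine in $u$. Integration by parts and Grönwall's inequality show that $\Phi$ and $\mathcal G$ are Lipschitz in $(t,s)$, in $x(0)$, and in the primitive of $u$ with the supremum norm. The constants are computable from $T$ and the data.

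Replacing $u$ by its averages on a fine grid changes its primitive uniformly little. Finite nets of initial states and piecewise constant inputs therefore approximate all $\Phi$ and $\mathcal G$ to any prescribed accuracy. Consequently, both $\sup\|\Phi(T,0)\|$ and the largest gain $\gamma_T$ of (2) on $[0,T]$ are computable.

By incremental exponential stability, $\sup\|\Phi(T,0)\|<1$ for some $T$. Search for such a $T$. It provides rational $c,\lambda>0$ such that $\|\mathcal G(t,s)\|\le ce^{-\lambda(t-s)}$ along all solutions.

For an arbitrary $T$, cut the time axis into windows of length $T$, and retain the kernel only when $s$ and $t$ lie in the same window. The resulting operator has norm at most $\gamma_T$. Averaging over the offset of the windows gives an operator with the same bound and with kernel

$$\max\{0,1-(t-s)/T\}\,\mathcal G(t,s).$$

Young's convolution inequality, applied to the difference from $\mathcal G$, yields

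$$\gamma_T\le\gamma_*\le\gamma_T+\frac cT\int_0^\infty te^{-\lambda t}\,\mathrm dt=\gamma_T+\frac{c}{\lambda^2T}.$$

Choosing $T$ large completes the algorithm. ∎
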